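\documentclass[draftclsnofoot,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\def\mc{\mathcal}
\def\mb{\mathbf}
\def\bs{\boldsymbol}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\allowdisplaybreaks

\begin{document}
\title{\Large\textbf{The Price of Unknown Out-degrees: Message Length versus\\ Linear Rate in Optimization over Time-varying Directed Graphs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Row-stochastic methods such as FROST optimize over directed graphs without knowing out-degrees, but each message carries an auxiliary vector with one entry for each of the $n$ agents. We show that on time-varying graphs a linear rate independent of $n$ requires messages of nearly this length. Every first-order algorithm that broadcasts $b\le n/50$ bits per round, and makes polynomially many gradient queries per round, needs $\Omega(n/(b\log n))$ rounds \emph{for each bit of accuracy}, however long it runs. This holds for scalar problems with condition number $2$, on graphs that flood information in two rounds, and for randomized algorithms with arbitrary encodings. On the same graphs, known out-degrees give $O(1)$ rounds per bit with $O(\log n)$-bit messages. We also give an algorithm that needs $\widetilde O(\sqrt\kappa+n/b)$ rounds per bit when the condition number $\kappa$ is at most $n$, a message can hold one quantized vector, and the graphs come from a family with known, bounded flooding time. In this regime the accelerated rate is attainable, up to logarithmic factors, exactly when messages have at least $n/\sqrt\kappa$ bits. Finally, we exhibit a network on which independent packet losses alone force $\widetilde\Omega(\sqrt{n/b})$ rounds per bit.
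\end{abstract}

\section{Introduction}\label{s1}
A network of $n\ge2$ agents wishes to solve
$$
\min_{\mb x\in\mathbb R^p}F(\mb x)\triangleq\frac1n\sum_{i=1}^nf_i(\mb x),
$$
where only agent $i$ has access to the smooth, strongly-convex function $f_i$. The agents communicate by broadcast over directed links. Each agent therefore learns whom it hears, but not who hears it.

Most methods for directed graphs build on push-sum~\cite{KDG,NO,NOS}, in which a sender divides its value by its out-degree. Row-stochastic methods~\cite{MA,XMXAK,FROST,FRSD} were designed for agents that do not have this number. They converge linearly on fixed graphs when combined with gradient tracking, and FROST~\cite{FROST} also lets each agent choose its own step-size. Recently, exact convergence without out-degrees was obtained on time-varying graphs~\cite{PULM}. All of these row-stochastic methods send $O(p+n)$ numbers per message, where push-sum sends $O(p)$. In a large network the auxiliary part is almost the whole message.

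We ask whether this cost is a defect of the known methods or the true price of unknown out-degrees. On a fixed graph it need not be paid forever, since agents with identifiers can learn the graph once and then add along a spanning tree. The question concerns graphs that keep changing. We answer it as follows, with $b$ the number of bits per message and $\kappa$ the condition number. The lower bounds are quoted here for polynomially many gradient queries per round and for $b$ at most a small constant times $n$.
\begin{itemize}
\item On a family of graphs with flooding time two, every algorithm needs $\Omega(n/(b\log n))$ rounds per bit of accuracy, already for $p=1$ and $\kappa=2$ (Theorem~\ref{low}). That is, an error bound $O(\sigma^k)$ forces $\sigma\ge1-O(b\log n/n)$.
\item For bounded flooding time, $\kappa\le n$, and messages that hold one quantized vector, $\widetilde O(\sqrt\kappa+n/b)$ rounds per bit suffice (Theorem~\ref{up}). Hence, up to logarithms, the overhead $n$ can be divided by $\sqrt\kappa$ without losing the accelerated rate, and by no more (Corollary~\ref{cor}).
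\item There is a fixed, known network on which independent packet losses force $\widetilde\Omega(\sqrt{n/b})$ rounds per bit (Theorem~\ref{iid}).
\item On both hard networks, knowledge of the current out-degree removes the polynomial dependence on $n$ (Proposition~\ref{deg}).
\end{itemize}
To our knowledge, these are the first lower bounds in which unknown out-degrees degrade the \emph{asymptotic rate}. The closest earlier bounds~\cite{KO,DKO} concern a single computation on a fixed graph. Theorem~\ref{low} also has no counterpart for averaging, which is fast on the same graphs (Section~\ref{s3c}).

\textbf{Notation:} Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $\log$ has base two. The letter $C$ denotes absolute constants that may differ between occurrences. A tilde on $O$ or $\Omega$ hides powers of $\log n$.

Section~\ref{s2} gives the model and Section~\ref{s3} discusses earlier work. The algorithm is described in Section~\ref{s4} and analyzed in Section~\ref{s5}. Section~\ref{s6} proves the lower bounds, and Section~\ref{s7} concludes.

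\section{Problem Formulation}\label{s2}
Communication in round $k=1,2,\dots$ follows a directed graph $\mc G_k$ on $\{1,\dots,n\}$ that contains all self-loops. In a \emph{$(b,Q)$-algorithm}, each agent $i$ does the following in round $k$:
\begin{enumerate}
\item it evaluates $f_i$ and $\nabla f_i$ at up to $Q\ge1$ adaptively chosen points;
\item it broadcasts one string of $b\ge1$ bits;
\item it receives the strings and identifiers of its in-neighbors in $\mc G_k$;
\item it forms an estimate $\mb x_k^i$ of the minimizer $\mb x^*$.
\end{enumerate}
Each action is an arbitrary measurable function of what the agent has seen and of a random seed shared by all agents. Memory and local arithmetic are unrestricted. Out-degrees are not revealed. We measure progress by
$$
e_k=\max_i\|\mb x_k^i-\mb x^*\|,\qquad
\underline\gamma=\liminf_{k\to\infty}\frac{\log(1/e_k)}k,\qquad
\overline\gamma=\limsup_{k\to\infty}\frac{\log(1/e_k)}k .
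$$
The reciprocals of $\underline\gamma$ and $\overline\gamma$ count rounds per bit of accuracy.

\begin{assump}\label{a1}
Every $f_i$ is $\mu$-strongly-convex and has an $l$-Lipschitz gradient. The problem is scaled so that $\|\nabla F(\mb 0)\|\le\mu$. We write $\kappa=l/\mu$.
\end{assump}
\begin{assump}\label{a2}
The graphs $\mc G_k$ belong to a family with \emph{flooding time} $D$. This means that for any sequence of $D$ members of the family and any agents $i,j$, there is a walk of length $D$ from $i$ to $j$ whose $t$-th link lies in the $t$-th member.
\end{assump}
\begin{assump}\label{a3}
The agents know their identifiers and the numbers $n,D,\mu,l$.
\end{assump}

The lower bounds use two networks. In both, the agents are divided into \emph{relays} and \emph{sources}. Every agent hears every relay in every round, and no source hears another source.
\begin{itemize}
\item The \emph{two-relay family} $\mc H$ consists of all such graphs with two given relays in which each source is heard by at least one relay. Its members are strongly connected, and its flooding time is $2$.
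\item The \emph{lossy network} $\mc L_m$ has $m$ relays. Each link from a source to a relay is present with probability $1/m$, independently over links and rounds.
\end{itemize}
In the lower bounds, the algorithm may be designed for the network in question.

\section{Related Work}\label{s3}
\subsection{Algorithms using out-degrees}
Push-sum~\cite{KDG} makes sure that each local value is counted exactly once, by splitting it among its receivers. Combined with gradient tracking, it converges linearly on time-varying directed graphs~\cite{NOS}. Undetected losses bias its limit~\cite{GH}. Running sums remove this bias when the nominal graph is known~\cite{HVD}. Theorem~\ref{iid} applies to such methods as well, since the nominal graph of $\mc L_m$ is known.

\subsection{Algorithms using row-stochastic weights}
Without out-degrees, a value may be counted many times. Deterministic anonymous agents cannot correct this~\cite{HT}. With identifiers, agent $i$ can track the weight with which every agent enters its state, and this list of weights is the auxiliary $n$-vector. The methods in~\cite{MA,XMXAK,FROST,FRSD} divide the local gradient by its $i$-th entry. The method in~\cite{PULM} resets that entry to $1/n$, which also works on time-varying graphs. It gives geometric averaging and a sublinear rate for nonconvex problems, under a connectivity assumption weaker than Assumption~\ref{a2}.

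\subsection{Lower bounds}\label{s3c}
The lower bounds of~\cite{Scaman,Kov21} allow whole real vectors to be sent, and depend on the network through its diameter or spectral condition number. Those of~\cite{TL,KA} count the total number of transmitted bits. Neither kind separates known from unknown out-degrees.

The closest work is that of Kuhn and Oshman~\cite{KO}, who show that counting the nodes of a fixed directed graph of diameter two takes $\Omega(n/b)$ rounds. Drucker, Kuhn and Oshman~\cite{DKO} show that two players need $\Omega(n)$ bits to divide overlapping sets of tasks. We take from these papers the idea of two receivers with overlapping sets of senders. Their costs are paid once, and so do not constrain a rate.

Changing the graph does not by itself make this cost recur for each bit. To see this, let $2\log n\le b\le n$ and $t=\lceil n/b\rceil$, and consider averaging on $\mc H$. Each source encodes its next $tb$ binary digits into $2t$ messages by a Reed--Solomon code. At least one relay hears $t$ of these messages and decodes. The first relay announces which sources it decoded, the second takes the rest, and both announce their partial sums. This takes $O(t)$ rounds, so averaging gains $\Omega(b)$ bits per round. Our lower bound must therefore use something specific to optimization: which local data matter for the next digits depends on the digits already found.

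\section{An Algorithm using Short Broadcasts}\label{s4}
Counting $B$ values exactly once takes about $B$ bits of coordination per agent. Our algorithm therefore adds only about $b$ sampled gradients in most iterations, and adds all $n$ only rarely.

\subsection{Exact sums}
Let $S$ be a set of agents known to everyone, each holding a vector in $\mathbb Z_M^p$. A \emph{token} is such a vector, with a name in $\{1,\dots,n\}$, owned by one agent. Initially each member of $S$ owns its vector, named by its identifier. All agents will always know the current set of names.

A \emph{sweep} starts with $U$ equal to the set of names, and with the owners holding the only copies of the tokens. For $h=0,1,\dots,D$, it performs two steps.
\begin{enumerate}
\item If $h\ge1$, there is one forwarding round. Each agent with a copy of a token named in $U$ broadcasts it, and the receivers keep copies.
\item Form the multigraph on $U$ that has an edge $(t,t',i)$ whenever agent $i$ has copies of the tokens named $t<t'$. Compute a maximal matching. For each matched edge $(t,t',i)$, the two tokens are replaced by their sum, which is named $t$ and owned by $i$. Both $t$ and $t'$ leave $U$.
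\end{enumerate}
Sweeps are repeated until one token remains, and this token is then flooded.

The matching is computed by Luby's rule~\cite{Luby}. Each agent gives its edges independent uniform ranks in $\{1,\dots,n^{12}\}$, and ties are broken by the labels $(t,t',i)$. The agents compute the table that lists the lowest-ranked edge at each name. A minimum is unaffected by duplicates, so any piece of the table that fits into one message is obtained in $D$ rounds by forwarding entrywise minima. The edges that are lowest at both endpoints join the matching, and their endpoints are deleted. This is repeated with new ranks until the table is empty.

\subsection{The main iteration}
The algorithm runs in stages. A stage starts from a point $\mb c$ and a radius $R$, known to all agents, with $\|\nabla F(\mb c)\|\le\mu R$. Then $\mb x^*$ lies in the ball $\mc X=\{\mb x:\|\mb x-\mb c\|\le R\}$. Initially $\mb c=\mb0$ and $R=1$. Each agent always reports the current $\mb c$ as its estimate. Define
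\begin{gather*}
B=\min\Big\{n,\Big\lfloor\frac b{\log n}\Big\rfloor\Big\},\qquad
\beta=\frac1{2B},\qquad
\theta=\min\Big\{\frac12,\frac{\max\{1,\sqrt n/B\}}{\sqrt\kappa}\Big\},\qquad
\alpha=\Big(\beta+\frac\theta2\Big)\frac nB,\\
T=\max\Big\{\frac2\theta,\frac{2\alpha}\theta,1+3\kappa\theta\Big\},\qquad
\chi=n\kappa,\qquad
\nu=\frac{\mu R}{32T\kappa\chi^2},\qquad
J=\lceil T\ln(64n\kappa^2\chi^2)\rceil .
\end{gather*}
An \emph{attempt} sets $\mb x=\mb z=\mb w=\mb c$ and performs the following update $J$ times:
\begin{subequations}\label{it}
\begin{align}
\mb y&=\theta\mb z+\beta\mb w+(1-\theta-\beta)\mb x,\label{ity}\\
\mb g&=\nabla F(\mb w)+\frac1B\sum_{j=1}^B\big(\nabla f_{i_j}(\mb y)-\nabla f_{i_j}(\mb w)\big)+\bs\zeta,\label{itg}\\
\mb z^+&=\operatorname*{argmin}_{\mb u\in\mc X}\Big\{\langle\mb g,\mb u\rangle+\frac\mu2\|\mb u-\mb y\|^2+\frac{3l\theta}2\|\mb u-\mb z\|^2\Big\},\label{itz}\\
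\mb x^+&=\mb y+\theta(\mb z^+-\mb z),\\
\mb w^+&=\mb x\text{ with probability }B/n,\text{ and }\mb w^+=\mb w\text{ otherwise}.
\end{align}
\end{subequations}
The indices $i_j$ are independent and uniform. They and the last coin come from the shared seed. The two averages in Eq.~\eqref{itg} are obtained from exact sums of rounded vectors, and $\bs\zeta$ is the rounding error. The first average is recomputed only when $\mb w$ changes. All agents obtain the same sums, so they hold identical iterates and never transmit them.

At the end of the attempt, the agents compute $\nabla F(\mb x)$ to within $\nu$. If the result has norm at most $3\mu R/(4\chi)$, they accept and begin the next stage from $(\mb x,R/\chi)$. Otherwise they make a new attempt. Eqs.~\eqref{it} are a projected, rounded form of the mini-batch loopless Katyusha method~\cite{AZ,KHR}, and Lemma~\ref{contr} adapts the analysis in those papers.

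\section{Convergence Analysis}\label{s5}
Assumptions~\ref{a1}--\ref{a3} hold throughout this section.

\subsection{Auxiliary relations}
\begin{lem}\label{sum}
Let $b\ge C(p\log M+\log n)$. The summation routine gives every agent the exact sum modulo $M$, and all agents stop in the same round. Its expected number of rounds is
$$
O\big(D^2\log^2n\,(1+|S|\log n/b)\big).
$$
\end{lem}
\begin{proof}
Merging preserves the sum of the tokens. All agents see every table, so they agree on the matchings, on $U$, and on when each step ends. After step 2, maximality implies that each agent has a copy of at most one token named in $U$. Hence the next forwarding round needs only one message per agent.

A token that stays in $U$ for a whole sweep is forwarded, in each of the $D$ forwarding rounds, by every agent that has a copy. By Assumption~\ref{a2} it reaches all agents. Thus $|U|\le1$ at the end of the sweep, and $s$ tokens have been reduced to $\lceil s/2\rceil$. There are at most $\lceil\log n\rceil$ sweeps, with $D+1$ matchings in each.

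Luby~\cite{Luby} shows that on a graph with at most $v$ vertices, repeatedly selecting the local minima of uniform ranks in $\{1,\dots,v^4\}$ and deleting their neighborhoods gives a maximal independent set in $O(\log v)$ expected iterations. We apply this to the line graph, with $v=n^3$. A table has $O(|S|\log n)$ bits, so each iteration takes $O(D(1+|S|\log n/b))$ rounds.
\end{proof}

\begin{lem}\label{round}
We have $T=O(\sqrt\kappa+(n+\sqrt{n\kappa})/B)$. Each average used by the algorithm can be computed to within $\nu/2$ by one exact sum with $\log M=O(\log(n\kappa p))$. In particular, $\|\bs\zeta\|\le\nu$.
\end{lem}
\begin{proof}
The bound on $T$ follows from
$$
\frac1\theta\le2+\sqrt\kappa\min\Big\{1,\frac B{\sqrt n}\Big\},\qquad
\frac{2\alpha}\theta=\frac n{B^2\theta}+\frac nB,\qquad
\kappa\theta\le\sqrt\kappa+\frac{\sqrt{n\kappa}}B .
$$
The points $\mb y$ and $\mb x^+$ are convex combinations of points of $\mc X$, so all iterates lie in $\mc X$. Since $\mb x^*\in\mc X$, each required average has norm at most $2lR$.

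Each participating agent rounds its vector to the grid $(\nu/\sqrt p)\mathbb Z^p$ and multiplies the resulting integer vector by its multiplicity. The coordinates of the integer sum have absolute value at most $M_0=\lceil n(2lR\sqrt p/\nu+1)\rceil$. The sum is therefore determined by its residue modulo $M=2M_0+1$, however large the individual gradients are. Finally, $lR/\nu=32T\kappa^2\chi^2$ is polynomially bounded in $n\kappa$.
\end{proof}

\subsection{Contraction relationship}
Let $\delta(\mb x)=F(\mb x)-F(\mb x^*)$ and
$$
\Psi=\delta(\mb x)+\alpha\,\delta(\mb w)+\frac\theta2(\mu+3l\theta)\|\mb z-\mb x^*\|^2 .
$$
\begin{lem}\label{contr}
Given the current iterates, $\E\Psi^+\le(1-1/T)\Psi+\nu R$.
\end{lem}
\begin{proof}
Put $\mb h=\mb z^+-\mb z$, $\bs\xi=\mb g-\bs\zeta-\nabla F(\mb y)$, and $V=F(\mb w)-F(\mb y)-\langle\nabla F(\mb y),\mb w-\mb y\rangle$. A convex function $f$ with an $l$-Lipschitz gradient satisfies
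$$
\|\nabla f(\mb y)-\nabla f(\mb w)\|^2\le2l\big(f(\mb w)-f(\mb y)-\langle\nabla f(\mb y),\mb w-\mb y\rangle\big).
$$
Hence $\E\bs\xi=\mb0$ and $\E\|\bs\xi\|^2\le2lV/B=4l\beta V$. By smoothness,
$$
F(\mb x^+)\le F(\mb y)+\theta\langle\mb g,\mb z^+-\mb x^*\rangle+\theta\langle\mb g-\bs\zeta,\mb x^*-\mb z\rangle+\theta\langle\bs\zeta,\mb x^*-\mb z^+\rangle-\theta\langle\bs\xi,\mb h\rangle+\frac{l\theta^2}2\|\mb h\|^2 .
$$
The objective in Eq.~\eqref{itz} is $(\mu+3l\theta)$-strongly-convex, so
$$
\langle\mb g,\mb z^+-\mb x^*\rangle\le\frac\mu2\|\mb x^*-\mb y\|^2+\frac{3l\theta}2\big(\|\mb z-\mb x^*\|^2-\|\mb h\|^2\big)-\frac{\mu+3l\theta}2\|\mb z^+-\mb x^*\|^2 .
$$
We also have $-\theta\langle\bs\xi,\mb h\rangle-l\theta^2\|\mb h\|^2\le\|\bs\xi\|^2/(4l)$ and $\theta\langle\bs\zeta,\mb x^*-\mb z^+\rangle\le\nu R$. Combining these and taking expectations gives
\begin{align*}
\E\Big[F(\mb x^+)+\frac\theta2(\mu+3l\theta)\|\mb z^+-\mb x^*\|^2\Big]
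\le{}&F(\mb y)+\theta\langle\nabla F(\mb y),\mb x^*-\mb z\rangle+\frac{\theta\mu}2\|\mb x^*-\mb y\|^2+\beta V\\
&+\frac{3l\theta^2}2\|\mb z-\mb x^*\|^2+\nu R .
\end{align*}
By Eq.~\eqref{ity}, $\theta(\mb x^*-\mb z)=\theta(\mb x^*-\mb y)+\beta(\mb w-\mb y)+(1-\theta-\beta)(\mb x-\mb y)$. By strong convexity and the definition of $V$, the first four terms on the right are therefore at most $\theta F(\mb x^*)+\beta F(\mb w)+(1-\theta-\beta)F(\mb x)$. Since $\alpha\E\delta(\mb w^+)=(\beta+\theta/2)\delta(\mb x)+(\alpha-\beta-\theta/2)\delta(\mb w)$, we obtain
$$
\E\Psi^+\le\Big(1-\frac\theta2\Big)\delta(\mb x)+\Big(\alpha-\frac\theta2\Big)\delta(\mb w)+\frac{3l\theta^2}2\|\mb z-\mb x^*\|^2+\nu R .
$$
The lemma now follows from the definition of $T$.
\end{proof}

\subsection{Main result}
\begin{theorem}\label{up}
Let Assumptions~\ref{a1}--\ref{a3} hold and let $b\ge Cp\log(n\kappa p)$. Put
$$
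\Lambda=D^2\log^2n\,\Big(\sqrt\kappa+\frac{(n+\sqrt{n\kappa})\log n}b\Big).
$$
The method of Section~\ref{s4} is a $(b,2)$-algorithm. For each $\varepsilon\in(0,1)$, its error is permanently at most $\varepsilon$ after an expected $O(\Lambda\log(n\kappa/\varepsilon))$ rounds. Almost surely, $1/\underline\gamma=O(\Lambda)$.
\end{theorem}
\begin{proof}
At the start of an attempt, $\Psi\le2nlR^2$, because $\alpha\le n$ and $\delta(\mb c)\le lR^2/2$. By Lemma~\ref{contr}, its last iterate satisfies
$$
\E\delta(\mb x)\le2nlR^2e^{-J/T}+T\nu R\le\frac{\mu R^2}{16\kappa\chi^2}.
$$
Since $\|\nabla F(\mb x)\|^2\le2l\delta(\mb x)$, Markov's inequality gives $\|\nabla F(\mb x)\|\le\mu R/(2\chi)$ with probability at least $1/2$. In that case the attempt is accepted, as $\nu\le\mu R/(4\chi)$. Conversely, acceptance implies $\|\nabla F(\mb x)\|\le\mu R/\chi$. The requirement on $(\mb c,R)$ is thus preserved, and the error after $j$ acceptances is at most $\chi^{-j}$.

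By Lemmas~\ref{sum} and~\ref{round}, a sampled average takes $O(D^2\log^2n)$ expected rounds, and a full average takes $O((n/B)D^2\log^2n)$. An attempt uses $J$ sampled averages and, in expectation, at most $2+JB/n$ full ones. As $n/B\le T$, its expected length is $O(\Lambda\log\chi)$. Accuracy $\varepsilon$ needs $\lceil\log(1/\varepsilon)/\log\chi\rceil$ acceptances, which proves the first claim.

Every nonempty table matches at least one edge, so the length of an attempt also has a deterministic bound. The strong law for bounded martingale differences, applied to the lengths of the attempts and to their acceptance indicators, proves the second claim.
\end{proof}

\section{Lower Bounds}\label{s6}
We build objectives in which each digit of the minimizer is a sum of one number from each source, and the numbers to be added depend on all earlier digits. This combines the nested intervals of oracle lower bounds~\cite{NY} with the idea of pointer chasing~\cite{NW}. We then show that the network changes before the agents can finish more than a few of these sums.

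\subsection{Auxiliary relations}
Fix a $(b,Q)$-algorithm, and let $N\ge2$ be the number of sources. We let each source query its estimate $x_k^i$ at the start of round $k+1$, and ignore the answer. The sources then make at most $K=n(Q+1)$ queries per round in total. Put $q=Kn^3$.

Fix a smooth function $\psi$ supported in $[-1,1]$, with $\psi(t)=t$ for $|t|\le1/2$. Fix $a\in(0,1/4]$ with $a\max|\psi''|\le1/3$, and put $\rho=a/(3nq)$. For finite words $u$ over the alphabet $\{0,\dots,N(q-1)\}$, and letters $s$, define
$$
c_\emptyset=0,\qquad c_{us}=c_u+3s\rho^{|u|+1},\qquad I_u=\big[c_u-\rho^{|u|},\,c_u+\rho^{|u|}\big].
$$
For fixed $u$, the intervals $I_{us}$ are disjoint and lie within distance $\rho^{|u|}/4$ of $c_u$.

For each source $i$ and each word $u$, draw an \emph{entry} $X_i(u)$ uniformly from $\{0,\dots,q-1\}$. The entries, the seed and the graph sequence are mutually independent. The objective of a relay is $x^2/2$, and that of source $i$ is
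\begin{equation}\label{hard}
f_i(x)=\frac{x^2}2-\frac aq\sum_uX_i(u)\,\rho^{2|u|}\,\psi\Big(\frac{x-c_u}{\rho^{|u|}}\Big).
\end{equation}
Let $s(u)=\sum_iX_i(u)$. The \emph{true path} is defined by $u_0=\emptyset$ and $u_{h+1}=u_h\,s(u_h)$.

\begin{lem}\label{fun}
These objectives satisfy Assumption~\ref{a1} with $\mu=2/3$ and $l=4/3$. For every $h$, we have $|x^*-c_{u_h}|\le\rho^h/4$.
\end{lem}
\begin{proof}
The second derivative of the term indexed by $u$ has absolute value at most $1/3$, and it vanishes outside $\{x:\rho^{|u|}/2\le|x-c_u|\le\rho^{|u|}\}$. These sets are pairwise disjoint. Hence the truncation of Eq.~\eqref{hard} to $|u|\le h$ has second derivative in $[2/3,4/3]$. The series and its derivative converge uniformly, so $f_i$ has the stated constants.

Let $\bar x=\lim_hc_{u_h}$. It lies within $\rho^h/4$ of each $c_{u_h}$, and it lies in no interval off the true path. Therefore
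$$
F'(\bar x)=\bar x-\frac a{nq}\sum_hs(u_h)\rho^h=\bar x-\sum_h3s(u_h)\rho^{h+1}=0 .
$$
Thus $x^*=\bar x$, and $|F'(0)|\le l|x^*|\le1/3$.
\end{proof}

Let $d_k$ be the least $h$ such that no source has queried a point of $I_{u_h}$ in rounds $1,\dots,k$. Put $v_k=u_{d_k}$, with $d_0=0$. Call an entry $X_i(u)$ \emph{fresh} at time $k$ if $v_k$ is a prefix of $u$, including the case $u=v_k$. Let $\mc F_k$ be generated by the seed, $\mc G_1,\dots,\mc G_k$, the word $v_k$, and all entries that are not fresh.

\begin{lem}\label{fresh}
The $d_k$ are almost surely finite, and the $\mc F_k$ form a filtration. The execution through round $k$ is $\mc F_k$-measurable. Given $\mc F_k$, the fresh entries are independent, uniform, and independent of the future graphs. For $j\ge1$,
\begin{equation}\label{jump}
\P(d_{k+1}>d_k+j\mid\mc F_k)\le Kq^{-j}.
\end{equation}
\end{lem}
\begin{proof}
Suppose $d_k$ is finite, and fix a word $v$. The entries at words with prefix $v$ affect the objectives only on $I_v$. Changing them does not alter the execution until a source queries $I_v$, and does not alter whether $v$ is on the true path. So the event $\{v_k=v\}$, and on this event the execution through round $k$, are functions of the other entries, the seed and $\mc G_1,\dots,\mc G_k$. This proves the measurability and independence claims.

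The queries of source $i$ in round $k+1$ depend only on $\mc F_k$ and its own entries. Each query lies in at most one interval $I_u$ with $|u|=d_k+j$. Choose another source $i'$ and condition also on the entries of all sources except $i'$. The event $u=u_{d_k+j}$ prescribes $j$ fresh entries of $i'$, so its probability is at most $q^{-j}$. A union bound gives Eq.~\eqref{jump}, and hence $d_{k+1}$ is finite. Finally, $v_{k+1}$ extends $v_k$, and $v_k$ can be recovered from $v_{k+1}$ and the execution. Thus $\mc F_k\subseteq\mc F_{k+1}$.
\end{proof}

Call round $k$ \emph{advancing} if $d_k>d_{k-1}$. The next lemma reduces the rate to a count of advancing rounds.

\begin{lem}\label{amp}
Divide time into blocks of $\tau\le n$ rounds. Suppose that for every $j\ge0$, the expected number of advancing rounds among $j\tau+1,\dots,(j+1)\tau$, given $\mc F_{j\tau}$, is at most $3$. Then
$$
\E\log(1/e_k)\le C(1+k/\tau)\log(nQ)\ \text{ for all }k,\qquad
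\overline\gamma\le C\log(nQ)/\tau\ \text{ almost surely}.
$$
\end{lem}
\begin{proof}
Let $o_k=\max\{d_k-d_{k-1}-1,0\}$. By Eq.~\eqref{jump}, $\E[o_k\mid\mc F_{k-1}]\le2/n^3$ and $\E[o_k^2\mid\mc F_{k-1}]\le1$. The increase of $d_k$ over a block equals the number of advancing rounds plus the sum of the $o_k$. It therefore has conditional mean at most $4$ and conditional second moment at most $4\tau^2$. It follows that $\E d_k\le4\lceil k/\tau\rceil$. By the strong law for martingale differences with bounded variance, $\limsup_kd_k/k\le4/\tau$ almost surely.

A source's estimate $x_k^i$ is queried in round $k+1$, so it lies outside $I_{v_{k+1}}$. Lemma~\ref{fun} then gives $e_k\ge\rho^{d_{k+1}}/2$. Since $\log(1/\rho)=O(\log(nQ))$, both claims follow.
\end{proof}

\subsection{Progress in one block}
Fix a time $k$ and write $v=v_k$. A \emph{hit} is a query by a source, in one of the rounds $k+1,\dots,k+\tau$, that lies in $I_{v\,s(v)}$. If two of these rounds are advancing, then there is a hit.

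On $\mc H$ we use the following random sequence. At the start of each block, each source is independently assigned to the first relay only, the second relay only, or both, with probability $1/3$ each. The graph then stays fixed for the block. We bound the probability of a hit by the discrepancy method of communication complexity~\cite{KN}.

\begin{lem}\label{two}
For this sequence, if $k$ is a multiple of $\tau$, then
$$
\P(\text{hit}\mid\mc F_k)\le\tau K\Big(\frac1q+2^{2\tau b}\Big(\frac{\sqrt3}2\Big)^{N-1}\Big).
$$
\end{lem}
\begin{proof}
We first treat a single source. Let $X$ be uniform on $\mathbb Z_q$. Let $(Y,Y')$ equal $(X,\bot)$, $(\bot,X)$ or $(X,X)$, with probability $1/3$ each. Put $\omega=\exp(2\pi\sqrt{-1}/q)$ and fix $t\ne0$ in $\mathbb Z_q$. We claim that all complex functions $g,g'$ on $\mathbb Z_q\cup\{\bot\}$ satisfy
\begin{equation}\label{one}
\big|\E[\omega^{tX}g(Y)g'(Y')]\big|\le\frac{\sqrt3}2\big(\E|g(Y)|^2\,\E|g'(Y')|^2\big)^{1/2}.
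\end{equation}
Write $g_\bot=g(\bot)$ and $g(x)=\sum_jg_j\omega^{jx}$ for $x\in\mathbb Z_q$, and likewise for $g'$. Then $\E|g(Y)|^2=\frac13|g_\bot|^2+\frac23\sum_j|g_j|^2$, and the expectation on the left of Eq.~\eqref{one} equals
$$
\frac13g_{-t}(g'_\bot+g'_0)+\frac13(g_\bot+g_0)g'_{-t}+\frac13\sum_{j\ne0,-t}g_jg'_{-t-j}.
$$
These three bilinear forms use disjoint sets of coefficients of $g$, and disjoint sets of coefficients of $g'$. The first two have norm $\frac13\sqrt{3/2}\sqrt{3+3/2}=\sqrt3/2$, and the third has norm at most $1/2$. The Cauchy--Schwarz inequality gives Eq.~\eqref{one}.

Now consider one of the at most $\tau K$ queries, made by source $i$. Condition on $\mc F_k$, on all entries at words strictly extending $v$, on $X_i(v)$, and on the assignment of $i$. For each other source $j$, let $Y_j=X_j(v)$ if the first relay hears $j$, and $Y_j=\bot$ otherwise. Define $Y_j'$ in the same way for the second relay. The $N-1$ triples $(X_j(v),Y_j,Y_j')$ are independent copies of $(X,Y,Y')$.

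Let $\Pi$ consist of the $2\tau b$ bits broadcast by the relays in the block. Each message of source $j$ is a function of $X_j(v)$ and the earlier part of $\Pi$. Hence each message of the first relay is a function of $\mb Y=(Y_j)_j$ and the earlier part of $\Pi$. The same holds for the second relay with $\mb Y'=(Y_j')_j$. For each string $\pi$, the indicator of $\{\Pi=\pi\}$ is thus a product $g_\pi(\mb Y)g'_\pi(\mb Y')$ of two indicators. The norm of a tensor product of operators between Hilbert spaces is the product of their norms. So Eq.~\eqref{one} gives
$$
\big|\E[\omega^{ts(v)}\mathbf 1_{\{\Pi=\pi\}}]\big|\le(\sqrt3/2)^{N-1},\qquad t\ne0 .
$$

Under our conditioning, the query is a function of $\Pi$. Let $\hat s(\Pi)$ be the letter $s$ such that the query lies in $I_{vs}$, or $0$ if there is none. The query is a hit only if $s(v)\equiv\hat s(\Pi)$ modulo $q$. This has probability
$$
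\frac1q\sum_{t\in\mathbb Z_q}\sum_\pi\omega^{-t\hat s(\pi)}\,\E[\omega^{ts(v)}\mathbf 1_{\{\Pi=\pi\}}]\le\frac1q+2^{2\tau b}\Big(\frac{\sqrt3}2\Big)^{N-1}.
$$
A union bound over the queries completes the proof.
\end{proof}

For the lossy network, we show that the relays' broadcasts would look much the same if one source had not been heard at all. The argument is in the spirit of the information bounds for set disjointness~\cite{BJKS,Jay}.

\begin{lem}\label{many}
Let $b\le n/4096$, $m=\lfloor\sqrt{n/b}/32\rfloor$, and $\tau=\lfloor m/2\rfloor$. On $\mc L_m$, we have $\P(\text{hit}\mid\mc F_k)\le1/2$ for every $k$.
\end{lem}
\begin{proof}
Condition on $\mc F_k$. Let $\mb X$ collect the fresh entries, and let $\Pi$ consist of the $m\tau b$ bits broadcast by the relays in the next $\tau$ rounds. Given $\mb X$, each message of a relay is a function of its own incoming links and the earlier part of $\Pi$. The event $\{\Pi=\pi\}$ is thus an intersection of one condition per relay. Consequently the links into different relays remain independent given $(\mb X,\Pi)$.

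Let $Z_{ij}$ indicate that relay $j$ never hears source $i$ in these rounds. These variables are independent of each other and of $\mb X$, with mean $z=(1-1/m)^\tau\ge1/2$. Put $\Delta_{ij}=\E[Z_{ij}\mid\mb X,\Pi]/z-1$. Pinsker's inequality gives $\E\Delta_{ij}^2\le2\,\mathrm I(Z_{ij};\Pi\mid\mb X)$, where $\mathrm I$ is mutual information. By independence, these informations add up to at most the entropy of $\Pi$. Hence
$$
\sum_{i,j}\E\Delta_{ij}^2\le2m\tau b\le n/1024 .
$$
Since $N\ge n/2$, at least half of the sources satisfy $\sum_j\E\Delta_{ij}^2\le1/256$. Fix such a source $i$.

We have $\E\Delta_{ij}=0$. For $j\ne j'$, conditional independence gives
$$
\E[(1+\Delta_{ij})(1+\Delta_{ij'})]=\E[Z_{ij}Z_{ij'}]/z^2=1 .
$$
So the $\Delta_{ij}$ are orthogonal in $j$. By Markov's inequality, with probability at least $7/8$ both $|\sum_j\Delta_{ij}|\le1/4$ and $\sum_j\Delta_{ij}^2\le1/16$. On this event, the inequality $\ln(1+x)\ge x-x^2$ for $|x|\le1/4$ yields
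$$
W\triangleq\prod_j(1+\Delta_{ij})\ge e^{-5/16}>\frac12 .
$$

Let $E_i$ be the event that no relay hears $i$. By conditional independence, $W=\P(E_i\mid\mb X,\Pi)/\P(E_i)$. Let $H_i$ be the event that a source other than $i$ makes a hit. It is determined by $(\mb X,\Pi)$, so
$$
\P(H_i)\le\frac18+2\,\E[W\mathbf 1_{H_i}]=\frac18+2\,\P(H_i\mid E_i).
$$
On $E_i$, the queries of the other sources do not depend on $X_i(v)$, which remains uniform and independent of the other entries and links. Hence $\P(H_i\mid E_i)\le\tau K/q\le n^{-2}$. For two such sources $i$ and $i'$, any hit implies $H_i\cup H_{i'}$. This event has probability at most $1/4+4n^{-2}\le1/2$.
\end{proof}

\subsection{Main results}
In the following statements, $n$ exceeds an absolute constant.

\begin{theorem}\label{low}
Let $b\le n/50$ and $Q\le2^{n/10}$. For every $(b,Q)$-algorithm, there are scalar objectives satisfying Assumption~\ref{a1} with $\kappa=2$, and a sequence of graphs in $\mc H$ fixed in advance, such that almost surely
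$$
\overline\gamma\le C\,\frac{b\log(nQ)}n .
$$
The graph changes at most once every $\lfloor n/(50b)\rfloor$ rounds. Moreover, for each $k$ there are such objectives and graphs with $\E\log(1/e_k)\le C(1+bk/n)\log(nQ)$.
\end{theorem}
\begin{proof}
Take $\tau=\lfloor n/(50b)\rfloor\ge n/(100b)$ and $N=n-2$. Since $\log(2/\sqrt3)>0.207$, we have $2^{2\tau b}(\sqrt3/2)^{N-1}\le2^{1-n/6}$. A block has at most one advancing round unless it has a hit. By Lemma~\ref{two}, its conditional expected number of advancing rounds is at most
$$
1+\tau^2K\big(q^{-1}+2^{1-n/6}\big)\le1+\frac1n+n^3(Q+1)2^{1-n/6}\le3 .
$$
Lemma~\ref{amp} gives both bounds for the random objectives and graphs. These are independent of the seed, so Fubini's theorem gives fixed choices.
\end{proof}

\begin{theorem}\label{iid}
Let $b\le n/4096$ and $m=\lfloor\sqrt{n/b}/32\rfloor$. For every $(b,Q)$-algorithm, there are scalar objectives satisfying Assumption~\ref{a1} with $\kappa=2$ such that, almost surely on $\mc L_m$,
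$$
\overline\gamma\le C\sqrt{b/n}\,\log(nQ).
$$
\end{theorem}
\begin{proof}
Take $\tau=\lfloor m/2\rfloor$, and let $A$ count the advancing rounds in a block. Lemma~\ref{many} holds at every time, and hence at bounded stopping times. Apply it at the start of the block and after every second advancing round. This gives $\P(A\ge2j)\le2^{-j}$, conditionally on the start of the block. Thus $\E A\le1+2\sum_{j\ge1}2^{-j}=3$. Lemma~\ref{amp} and Fubini's theorem complete the proof.
\end{proof}

Both theorems extend to every dimension $p$, by adding half the squared norm of the remaining coordinates to each objective. After multiplication by a constant, the objectives are admissible for any $\mu$ and any $\kappa\ge2$. Theorems~\ref{up} and~\ref{low} therefore give the following.

\begin{cor}\label{cor}
Fix $D\ge2$. Let $2\le\kappa\le n$, $2\le Q\le n^{O(1)}$, and $Cp\log(n\kappa p)\le b\le n/50$. Let $\mc R$ be the infimum of the bounds on $1/\underline\gamma$ that a $(b,Q)$-algorithm can guarantee almost surely under Assumptions~\ref{a1}--\ref{a3}. Then
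$$
\Omega\Big(\frac n{b\log n}\Big)\le\mc R\le O\Big(\sqrt\kappa\log^2n+\frac{n\log^3n}b\Big).
$$
In particular, $\mc R$ equals $n/b$ up to logarithmic factors when $b\le n/\sqrt\kappa$. Also, $\mc R=\widetilde O(\sqrt\kappa)$ if and only if $b=\widetilde\Omega(n/\sqrt\kappa)$.
\end{cor}

Finally, we verify that the slowdown is caused by the missing out-degrees.

\begin{prop}\label{deg}
Let Assumption~\ref{a1} hold with $\mu,l$ known, and let $b\ge Cp\log(n\kappa p)$. Suppose that each agent is told its current out-degree before it broadcasts. Then accuracy $\varepsilon$ can be reached in an expected $O(\sqrt\kappa\log(n\kappa/\varepsilon))$ rounds on $\mc H$, and in $O(\log n)$ times as many on $\mc L_m$.
\end{prop}
\begin{proof}
Put $m=2$ in the case of $\mc H$. To add vectors in $\{0,\dots,M-1\}^p$, append to each a coordinate equal to $1$. In the first round in which a source is heard by $d\ge1$ relays, it sends its vector together with $d$. Afterwards it sends a null message. Each relay keeps a total that starts at its own vector, and adds each received vector divided by its $d$. In every round it broadcasts this total, rounded to within $1/(4m)$ in each coordinate.

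The exact totals add up to an integer vector, which all agents recover by rounding. The sum is complete when its last coordinate equals $n$. This takes two rounds on $\mc H$. On $\mc L_m$ a source is unheard in a round with probability at most $1/e$, so it takes $O(\log n)$ expected rounds. Now repeat the proof of Theorem~\ref{up} with this routine and with $B=n$, for which $T=O(\sqrt\kappa)$.
\end{proof}

Without out-degrees, one designated relay of $\mc L_m$ hears all sources within $O(m\log n)$ expected rounds, and can then announce their sum. The same argument thus shows that Theorem~\ref{iid} is tight on its network up to logarithmic factors, for polynomial $Q\ge2$ and $b\ge C\log n$.

\section{Conclusions}\label{s7}
Row-stochastic methods replace the out-degree by an auxiliary vector of length $n$. On time-varying graphs, we have shown that a rate independent of $n$ requires messages of nearly $n$ bits from every first-order method with polynomially many queries per round. For bounded flooding time, $\kappa\le n$, and messages that hold one quantized vector, the threshold for the accelerated rate is $n/\sqrt\kappa$ bits, up to logarithmic factors.

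Several questions remain. Our lower bounds do not address the term $\sqrt\kappa$, which is the usual cost of accelerated methods, or the term $\sqrt{n\kappa}/b$, which matters only when $\kappa>n$. We have not determined the dependence on $D$. It is also open whether Theorem~\ref{up} holds when flooding is guaranteed only over consecutive rounds.

\end{document}
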